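# Uniqueness of perturbed utility Markovian traffic equilibrium for all surplus functions: an exact condition on supply

Claude

*Autonomous unpublished manuscript*

## Short summary

Yao & Zhang (2026) proved that the perturbed utility Markovian equilibrium (PUME) is unique, whatever the surplus functions, when the supply is strictly monotone. This paper determines all continuous coercive supplies with that uniqueness property. The supply must have a single-valued inverse on feasible flows, and the inverse must satisfy a condition on pairs of nearby policies. For a continuously differentiable inverse, the condition is a test on its Jacobian: monotonicity asks that a sum of state-wise terms be nonnegative, whereas uniqueness asks this of only one term. The characterization covers cycles, random transitions, several demand segments and corner solutions. It has an equally exact version for every lower bound on the dispersion of choices. On acyclic networks with a separate cost for each action, the test is strictly weaker than monotonicity as soon as two states offer a choice. For logit choice on two-terminal acyclic networks, uniqueness holds for all loads and all continuous nondecreasing merge and diverge delays if and only if the network is series-parallel.

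**Keywords:** asymmetric costs; Markovian traffic equilibrium; $P_0$-matrix; perturbed utility; uniqueness.

## 1 Introduction

An assignment model gives an unambiguous forecast only if its equilibrium is unique. For Markovian traffic equilibrium, in which travelers choose one link at a time, uniqueness was first obtained through convex optimization (Baillon & Cominetti, 2008; Oyama et al., 2022). Yao & Zhang (2026) extended the model to general convex surplus functions and asymmetric supply. Their equilibrium theorem (Theorem 11 of that paper) gives existence for coercive supply and uniqueness for strictly monotone supply. The uniqueness statement holds for all surplus functions at once, so it survives any re-estimation of the choice model.

Three questions remain open. First, strict monotonicity fails when one link affects another strongly and the effect is not reciprocated, and it is not known how much of the hypothesis is needed. For stochastic user equilibrium, Daganzo (1983) proved uniqueness for a particular family of multi-class costs with indefinite Jacobians. Cantarella et al. (2010) gave sufficient conditions that also allow indefinite Jacobians. Neither identifies all supplies that guarantee uniqueness. Recent work on the related finite-state mean field games likewise assumes monotonicity (Cecchin et al., 2026).

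Second, the monotonicity argument uses only the aggregate law of demand. A Markovian model obeys a law of demand at every state, and the additional information has not been exploited.

Third, network structure should matter. Topological conditions for uniqueness are known for heterogeneous users with separable costs (Konishi, 2004; Milchtaich, 2005), but they do not address interactions between links at junctions.

This paper answers these questions in three steps.

1. *Exact condition for uniqueness.* On any network allowed by the PUME framework, we characterize the supplies for which the equilibrium is unique for all surplus functions, or for all those with a prescribed dispersion (Theorem 10). The uniqueness theorem of Yao & Zhang is a special case (Corollary 11).
2. *Distance from monotonicity.* On acyclic networks with a separate cost for each action and at least two choice states, an open set of nonmonotone affine costs satisfies the condition (Proposition 12). For binary choices and smooth costs, the condition concerns principal minors (Proposition 14).
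3. *Junction delays.* On series-parallel networks with logit or binary choices, nondecreasing merge and diverge delays of any strength preserve uniqueness. Every other two-terminal acyclic network admits a logit counterexample (Theorem 15).

The closest precedent in form comes from circuit theory. Sandberg & Willson (1969) showed that $P_0$-matrices characterize unique solvability of $F(x)+Ax=b$ over all increasing diagonal homeomorphisms $F$. Our test is a block $P_0$ property of the kind treated by Facchinei & Pang (2003, Section 3.5), but in coordinates that change with the policy. The Bellman equation also couples the nonlinearities across states. We handle this coupling by an interpolation argument, using the two-point inequalities of smooth convex interpolation (Taylor et al., 2017), followed by classical global inversion.

## 2 Methodology

### Demand and supply

We use the model of Yao & Zhang (2026), with all demand segments placed side by side in one finite set $\mathcal S$ of nonterminal states. State $s$ has a finite nonempty action set $\mathcal A_s$, and $\mathcal A$ is the disjoint union of these sets. For $y\in\mathbb R^{\mathcal A}$, $y_s$ denotes the block indexed by $\mathcal A_s$. We call $s$ a *choice state* if $|\mathcal A_s|\ge2$.

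The substochastic matrix $P\in\mathbb R^{\mathcal A\times\mathcal S}$ gives the transitions, and missing mass represents arrival. The load is $q\in\mathbb R_+^{\mathcal S}$. The matrix $A\in\{0,1\}^{L\times\mathcal A}$ has one nonzero entry per column and assigns each action to one of $L$ cost components.

A policy $\pi$ specifies a probability vector $\pi_s$ at each state. Define $\Pi$ by $(\Pi y)_s=\pi_s^\top y_s$ and put $P_\pi=\Pi P$. The policy is *proper* if $P_\pi$ has spectral radius below one, and *interior* if all its entries are positive. A proper policy generates the state throughputs and aggregate flow

$$n(\pi)=(\mathbb I-P_\pi^\top)^{-1}q,\qquad X(\pi)=A\Pi^\top n(\pi).\tag{1}$$

Let $\mathcal X$ be the set of flows of proper policies, and $\mathcal X^\circ$ the set of flows of interior policies.

**Assumption 1 (Network).** A proper policy exists, and every state can be reached from a state with positive load.

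The second requirement only discards states that no traveler can visit. Under Assumption 1, every interior policy is proper and has $n(\pi)>0$.

**Assumption 2 (Surplus functions).** Each $H_s:\mathbb R^{\mathcal A_s}\to\mathbb R$ is convex and $C^1$, its gradient is always a probability vector, and $H_s(Q+\alpha\mathbf 1)=H_s(Q)+\alpha$ for all $\alpha\in\mathbb R$.

A *response* to $c\in\mathbb R^L$ is a pair $(V,\pi)$, with $\pi$ proper, such that

$$Q=-A^\top c+PV,\qquad V_s=H_s(Q_s),\qquad \pi_s=\nabla H_s(Q_s)\quad(s\in\mathcal S).\tag{2}$$

Costs lie in a nonempty closed convex set $\Omega\subseteq\mathbb R^L_+$. We call $H$ *well posed* if it meets the two further conditions of Yao & Zhang:

- some proper policy has $H_s^*(\pi_s)<\infty$ for all $s$, where $H_s^*$ is the convex conjugate;
- $H_s(-(A^\top c)_s)<0$ for all $s$ and all $c\in\Omega$.

Their Proposition 6 shows that each $c\in\Omega$ then has exactly one response. Since $H_s$ is nondecreasing, $H$ is well posed whenever it has some response and $H_s(0)<0$ for all $s$.

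**Assumption 3 (Supply).** The set $\mathcal C(x)$ of costs that support a flow $x\in\mathcal X$ has one of two forms.

(S1) *Cost-space supply.* The map $z:\Omega\to\mathbb R_+^L$ is continuous, and for some $\hat c\in\Omega$ it satisfies $\langle z(c),c-\hat c\rangle/\|c-\hat c\|\to\infty$ as $\|c\|\to\infty$ in $\Omega$. Then
$$\mathcal C(x)=\{c\in\Omega:\langle z(c)-x,c'-c\rangle\ge0\ \text{ for all }c'\in\Omega\}.$$

(S2) *Link cost function.* The map $t:\mathcal X\to\Omega$ is continuous, and $\mathcal C(x)=\{t(x)\}$.

**Definition 4 (Equilibrium).** A vector $c\in\Omega$ is a *PUME* if it has a response $(V,\pi)$ with $c\in\mathcal C(X(\pi))$.

For (S1) and well-posed $H$, this is the variational inequality of Yao & Zhang, and their Theorem 11(i) states that a solution exists.

The supply is *invertible* if $\mathcal C(x)$ is a single point $t(x)$ for every $x\in\mathcal X$. Under (S1), $\mathcal C(x)$ is nonempty because a continuous coercive variational inequality is solvable (Facchinei & Pang, 2003, Section 2.2). The graph of $\mathcal C$ is closed. It is also locally bounded, by coercivity and the inequality $\langle z(c),c-\hat c\rangle\le\langle x,c-\hat c\rangle$ for $c\in\mathcal C(x)$. Hence $t$ is continuous whenever the supply is invertible. We say that $t$ is $C^1$ if its restriction to $\mathcal X^\circ$ has a $C^1$ extension to a neighborhood of $\mathcal X^\circ$.

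Travelers who react weakly to costs should tolerate a less regular supply. To measure this, fix any norm on each $\mathbb R^{\mathcal A_s}$ and a vector $\kappa\in\mathbb R_+^{\mathcal S}$.

**Definition 5 (Dispersion).** The class $\mathcal H_\kappa$ consists of the $H$ satisfying Assumption 2 for which

$$H_s(Q)-H_s(Q')-\nabla H_s(Q')^\top(Q-Q')>\frac{\kappa_s}{2}\|\nabla H_s(Q)-\nabla H_s(Q')\|^2\tag{3}$$

whenever $\nabla H_s(Q)\ne\nabla H_s(Q')$.

The class $\mathcal H_0$ contains *every* $H$ satisfying Assumption 2. Indeed, if the left side of (3) vanishes, then $\nabla H_s(Q')$ is a subgradient at $Q$, so the two gradients agree.

A *logit* surplus is $H_s(Q)=\mu_s\log\sum_a w_ae^{Q_a/\mu_s}$, with scale $\mu_s>0$ and weights $w_a>0$. By Pinsker's inequality, it satisfies (3) in the $\ell_1$ norm when $\mu_s>\kappa_s$. Sparsemax with scale $\mu_s>\kappa_s$ satisfies (3) in the Euclidean norm.

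### Comparing two responses

We first identify the restrictions that two responses place on each other. Assumptions 1 and 3 are in force from now on, and all proofs are in the Appendix.

**Definition 6 (Compatibility and conflict).** Proper policies $\pi,\pi'$ are *compatible* with $\gamma\in\mathbb R^L$ if there is $U\in\mathbb R^{\mathcal S}$ such that, with $g=-A^\top\gamma+PU$,

$$U_s=\pi_s^\top g_s\qquad\text{if }\pi_s=\pi_s',\tag{4}$$

$$\min\{U_s-\pi_s'^\top g_s,\ \pi_s^\top g_s-U_s\}>\frac{\kappa_s}{2}\|\pi_s-\pi'_s\|^2\qquad\text{if }\pi_s\ne\pi_s'.\tag{5}$$

For an invertible supply, a *conflict* is a pair of distinct proper policies compatible with $t(X(\pi))-t(X(\pi'))$.

No surplus function appears in this definition. For a given pair of policies, (4)–(5) is a linear system in $U$.

**Lemma 7 (State-wise law of demand).**

(i) *If $H\in\mathcal H_\kappa$ has responses $(V,\pi)$ to $c$ and $(V',\pi')$ to $c'$, then $\pi,\pi'$ are compatible with $c-c'$.*

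(ii) *If distinct interior policies $\pi,\pi'$ are compatible with $\gamma$, then*
$$\langle\gamma,X(\pi)-X(\pi')\rangle<-\sum_s\frac{\kappa_s}{2}\big(n_s(\pi)+n_s(\pi')\big)\|\pi_s-\pi_s'\|^2.$$
*In particular, $\gamma\neq0$.*

(iii) *If a conflict exists, then one exists between interior policies.*

The next lemma is a converse to part (i). Together with part (iii), it allows a model with corner solutions and possibly unbounded cyclic flows to be replaced by a smooth model with bounded flows.

**Lemma 8 (Realization).** *Let interior policies $\pi,\pi'$ be compatible with $c-c'$, where $c,c'\in\Omega$, and put $\delta=\pi-\pi'$. There is a well-posed $C^\infty$ profile $H\in\mathcal H_\kappa$ with the following properties.*

(i) *Every vector in $\mathbb R^L$ has exactly one response, and the response depends smoothly on that vector.*

(ii) *All response policies lie in the product of segments $\mathcal B=\prod_s[\pi'_s,\pi_s]$. The policies at $c$ and $c'$ are $\pi$ and $\pi'$.*

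(iii) *Each Hessian $\nabla^2H_s(Q)$ equals $\theta\,\delta_s\delta_s^\top$ for some $\theta\ge0$ with $\kappa_s\theta\|\delta_s\|^2<1$.*

### Exact condition for uniqueness

Let $\mathcal V=\{v\in\mathbb R^{\mathcal A}:\mathbf 1^\top v_s=0\text{ for all }s\}$. An element of $\mathcal V$ diverts flow between the actions at each state. For proper $\pi$, define

$$W(\pi)=A\big(\mathbb I+\Pi^\top(\mathbb I-P_\pi^\top)^{-1}P^\top\big).\tag{6}$$

Then $W(\pi)v$ is the change in aggregate flow when the diverted travelers continue according to $\pi$. The following sensitivity formulas are standard.

**Lemma 9 (Sensitivity).** *Let $\pi$ be interior, $n=n(\pi)$ and $W=W(\pi)$.*

(i) *For $v\in\mathcal V$, the derivative of $X$ at $\pi$ in the direction $(v_s/n_s)_s$ is $Wv$.*

(ii) *For each $\gamma$, the system $U=\Pi g$, $g=-A^\top\gamma+PU$ has a unique solution, and $g=-W^\top\gamma$.*

(iii) *Suppose $H$ is $C^2$ and the response depends differentiably on $c$, with policy $\pi$ at the point considered. Then aggregate flow has Jacobian $-WDW^\top$ in $c$, where $D$ is block diagonal with $D_s=n_s\nabla^2H_s(Q_s)$.*

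When $t$ is $C^1$, write $J(\pi)$ for its Jacobian at $X(\pi)$ and put

$$M(\pi)=W(\pi)^\top J(\pi)W(\pi).$$

**Theorem 10 (Uniqueness of PUME).** *Under Assumptions 1 and 3, the following are equivalent for each $\kappa\in\mathbb R_+^{\mathcal S}$.*

(a) *Uniqueness. Every $H\in\mathcal H_\kappa$ has at most one PUME.*

(b) *Uniqueness for smooth models. Every well-posed $C^\infty$ profile $H\in\mathcal H_\kappa$ has at most one PUME.*

(c) *Global condition. The supply is invertible and there is no conflict.*

(d) *Local condition. The supply is invertible, and every interior policy has a neighborhood that contains no conflict.*

*If the supply is invertible and $t$ is $C^1$, these are also equivalent to:*

(e) *Jacobian test. For every interior $\pi$ and every nonzero $v\in\mathcal V$,*

$$\max_{s:\,v_s\ne0}\left\{v_s^\top\big(M(\pi)v\big)_s+\frac{\kappa_s\|v_s\|^2}{n_s(\pi)}\right\}\ge0.\tag{7}$$

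*Under (S1), when these conditions hold, every well-posed $H\in\mathcal H_\kappa$ has exactly one PUME.*

With $\kappa=0$, the theorem gives the weakest hypothesis on supply under which the uniqueness conclusion of Yao & Zhang holds. Their class of models lies between the classes in (a) and (b).

The term $v_s^\top(Mv)_s$ measures how much the diversion made at $s$ is penalized by the cost changes that all the diversions cause together. These terms add up to $(Wv)^\top J(Wv)$, which monotonicity requires to be nonnegative. For $\kappa=0$, condition (7) only requires one diverting state at which the diversion is not rewarded. The test is needed at interior policies alone, although its conclusion covers corner solutions.

**Corollary 11 (Monotone supply).** *Suppose the supply is invertible and $\langle t(x)-t(x'),x-x'\rangle\ge0$ on $\mathcal X$. Then every $H$ satisfying Assumption 2 has at most one PUME. This hypothesis holds under (S1) whenever $z$ is strictly monotone.*

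## 3 Results and discussion

### Gap between uniqueness and monotonicity

Call the network *acyclic* if no state can be revisited. Every policy is then proper, and $\mathcal X$ is compact. Consider affine costs $t(x)=t^0+Jx$ in the form (S2), with $\Omega=\mathbb R_+^L$ and $t^0$ large enough to make them nonnegative on $\mathcal X$.

**Proposition 12 (When monotonicity is needed).** *Let the network be acyclic, $A=\mathbb I$ and $\kappa=0$.*

(i) *With at most one choice state, an affine cost passes test (e) if and only if it is monotone on $\mathcal X$.*

(ii) *With at least two choice states, there is a nonempty open set of matrices $J$ whose costs pass test (e) and are not monotone on $\mathcal X$.*

### Binary choices

The models of Lemma 8 are specially constructed. On acyclic networks, multiplicity can also be exhibited with logit choice, by the usual index argument.

**Lemma 13 (Logit multiplicity).** *Let the network be acyclic and the supply invertible with $t$ of class $C^1$. Fix an interior $\pi$ and scales $\mu_s>0$, and put $D_s=(n_s/\mu_s)(\operatorname{diag}\pi_s-\pi_s\pi_s^\top)$. If $\det(\mathbb I+JWDW^\top)<0$ at $\pi$, then some well-posed logit profile with scales $\mu_s$ has at least two PUMEs.*

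Suppose now that every state has at most two actions. For a choice state $s$, let $b^s\in\mathcal V$ have block $(1,-1)$ at $s$ and zero elsewhere. Define $\widehat M_{ss'}(\pi)=(b^s)^\top M(\pi)b^{s'}$. Recall that a $P_0$*-matrix* is one whose principal minors are all nonnegative.

**Proposition 14 (Principal minors).** *Let every state have at most two actions, and let the supply be invertible with $t$ of class $C^1$.*

(i) *Every $H\in\mathcal H_\kappa$ has at most one PUME if and only if*
$$\widehat M(\pi)+\operatorname{diag}\big(\kappa_s\|b^s_s\|^2/n_s(\pi)\big)$$
*is a $P_0$-matrix for every interior $\pi$.*

(ii) *If the network is acyclic and this condition fails for $\kappa=0$, then some well-posed logit profile has at least two PUMEs.*

(iii) *Deciding the condition is coNP-hard, already for $\kappa=0$ and rational affine costs on acyclic networks.*

Part (iii) shows that no exact criterion can be checked in polynomial time in general, unless P = NP. On small networks, the criterion can be evaluated in closed form.

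As an example, send one unit from $o$ to $d$. Link 1 joins $o$ to $d$, link 2 joins $o$ to $s$, and links 3 and 4 join $s$ to $d$. Let

$$t_3(x)=t^0+x_3+kx_2,\qquad t_i(x)=t^0+x_i\quad(i\ne3),\qquad t^0>|k|.$$

Thus the delay on one exit of the diverge depends on the approaching flow.

This supply has the form (S1), with the compact domain $\Omega=t([0,1]^4)$ and $z=t^{-1}$. To see that $\mathcal C(x)=\{t(x)\}$, write $c=t(y)$. Membership in $\mathcal C(x)$ means $\langle J^\top(y-x),y'-y\rangle\ge0$ for all $y'\in[0,1]^4$. Coordinates 1, 3 and 4 give $y_i=x_i$, and coordinate 2 then gives $y_2=x_2$.

Let $p$ be the probability of link 3 at $s$. With a suitable ordering of actions, $Wb^o=(-1,1,p,1-p)^\top$ and $Wb^s=(0,0,1,-1)^\top$. Hence

$$\widehat M=\begin{pmatrix}3-2p+2p^2+kp&2p-1\\2p-1+k&2\end{pmatrix},\qquad\det\widehat M=5+k.$$

Use the $\ell_1$ norm and a common dispersion $\kappa$. The first diagonal entry in Proposition 14 is $\widehat M_{oo}+4\kappa$. Letting $p\to1$ shows that $k\ge-3-4\kappa$ is necessary. For such $k$, the entry is at least $(1-p)(3-2p+4\kappa)\ge0$, and the determinant is at least $5+k+8\kappa>0$. The bound is therefore also sufficient.

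Table 1 compares the criteria. Its second row follows because the symmetric part of $\widehat M$ has determinant $5+k-k^2/4$.

*Table 1: Interaction strengths covered in the four-link example.*

| Property | Range of $k$ |
|---|---|
| $z$ strictly monotone (Yao & Zhang) | $-2<k<2$ |
| $t$ monotone on feasible flows | $2-2\sqrt6\le k\le2+2\sqrt6$ |
| Uniqueness for all surplus functions (exact) | $k\ge-3$ |
| Uniqueness for all $H\in\mathcal H_\kappa$ (exact) | $k\ge-3-4\kappa$ |

### Merge and diverge delays

The absence of an upper bound on $k$ has a topological explanation. A *two-terminal acyclic network* is a directed acyclic multigraph with a single source $o$ and a single sink $d$. Its states are the nodes other than $d$, its actions are the links, and $A=\mathbb I$. Loads may enter at any state, with $q_o>0$. Write $n_s=\sum_{a\in\mathcal A_s}x_a$ and $n_d=\sum_sq_s$.

A *junction cost* is a supply of the form (S2), with $\Omega=\mathbb R_+^L$ and

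$$t_a(x)=f_a(x_a,n_i,n_j)\qquad\text{for each link $a$ from $i$ to $j$},\tag{8}$$

where $f_a$ is nonnegative, continuous and nondecreasing in each argument. No relation is imposed between the sizes of the three effects.

The network is *series-parallel* if it is built from single links by series and parallel composition.

**Theorem 15 (Junction costs).** *Consider a two-terminal acyclic network.*

(i) *Suppose it is series-parallel, $H$ satisfies Assumption 2, and $H_s$ is logit at every state with more than two actions. Then there is exactly one PUME for every load and every junction cost.*

(ii) *Suppose it is not series-parallel. For a unit load at $o$, there are an affine junction cost and a well-posed logit profile with all scales equal to one that have at least two PUMEs.*

Part (i) permits sparsemax, entmax or any other surplus at binary nodes. For these networks and costs, no balance between congestion and choice dispersion is required. Induction over a series-parallel decomposition and embedding of the Wheatstone network are familiar from the study of Braess's paradox (Milchtaich, 2006). Here they are applied to nonseparable costs and Bellman values.

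## 4 Conclusions

The supplies that make PUME unique for all surplus functions are characterized by invertibility and a state-wise condition. The condition need only be checked near interior policies, and for smooth costs it is a block $P_0$ property of the cost Jacobian in the coordinates of Markovian diversions. It contains strict monotonicity as a special case and can hold for arbitrarily strong one-sided interactions.

The improvement concerns uniqueness; existence on cyclic networks is taken from Yao & Zhang (2026). The structural results on the gap from monotonicity and on junction costs are proved for acyclic networks only. Convergence guarantees for monotone variational inequality solvers do not automatically extend to the larger class of supplies, and efficient computation there remains open.

## Appendix: Proofs

### A.1 Proof of Lemma 7

(i) Take $U=V-V'$, so that $g=Q-Q'$. The two quantities in the minimum in (5) are the left side of (3), evaluated at $(Q_s,Q'_s)$ and at $(Q'_s,Q_s)$. This gives (5) when $\pi_s\ne\pi'_s$. When $\pi_s=\pi'_s$, both quantities are nonnegative and their sum is zero, which gives (4).

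(ii) This is the summation argument of Lasry & Lions (2007). Write $n=n(\pi)$ and $n'=n(\pi')$. Since $P_\pi^\top n=n-q$, and likewise for $\pi'$,

$$\sum_sn_s(\pi_s^\top g_s-U_s)=-\gamma^\top X(\pi)-q^\top U,\qquad\sum_sn'_s(U_s-\pi_s'^\top g_s)=\gamma^\top X(\pi')+q^\top U.$$

Add the identities and apply (4)–(5). The result is strict because $n,n'>0$ and $\pi\ne\pi'$.

(iii) Let $U$ certify a conflict $(\pi,\pi')$, and fix an interior policy $\bar\pi$. Put $\pi^\varepsilon=(1-\varepsilon)\pi+\varepsilon\bar\pi$, and define $\pi'^\varepsilon$ in the same way. For $0<\varepsilon<1$ these policies are interior and agree exactly on $E=\{s:\pi_s=\pi'_s\}$. Their cost difference $\gamma^\varepsilon$ is continuous at $\varepsilon=0$, because $\pi,\pi'$ are proper and $t$ is continuous.

Keep $U_s^\varepsilon=U_s$ outside $E$, and solve equations (4) for the entries in $E$. The coefficient matrix is $\mathbb I-(P_{\pi^\varepsilon})_{EE}$. It is invertible at $\varepsilon=0$, since a principal submatrix of a nonnegative matrix has no larger spectral radius than the matrix itself. Thus $U^\varepsilon\to U$, and the strict inequalities (5) persist for small $\varepsilon$. ∎

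### A.2 Proof of Lemma 8

*A common bound on trip length.* The entries of the policies in $\mathcal B$ are bounded away from zero, and arrival is possible from every state within $|\mathcal S|$ steps. Hence there is $\eta>0$ such that every product of $|\mathcal S|$ matrices $P_\sigma$, with $\sigma\in\mathcal B$, has row sums at most $1-\eta$.

Start from $h^0=0$ and set $h_s^{j+1}=1+\max_{\sigma\in\mathcal B}(P_\sigma h^j)_s$. Since $\mathcal B$ is a product, one policy attains all these maxima at each step. The iterates are therefore bounded by $|\mathcal S|/\eta$. They increase to a vector $h\ge\mathbf 1$ with

$$P_\sigma h\le h-\mathbf 1\qquad(\sigma\in\mathcal B).\tag{9}$$

*Construction.* Let $U,g$ certify compatibility, and choose $\lambda>\|c'\|_\infty$. Set

$$V'=-\lambda h,\qquad V=V'+U,\qquad Q'=-A^\top c'+PV',\qquad Q=Q'+g=-A^\top c+PV.$$

If $\delta_s=0$, put $\varphi_s=0$. Otherwise let $\alpha_s=U_s-\pi_s'^\top g_s$ and $\beta_s=\pi_s^\top g_s-U_s$, so that $\alpha_s+\beta_s=\delta_s^\top g_s$. By (5), $2\min\{\alpha_s,\beta_s\}>\kappa_s\|\delta_s\|^2$. We can therefore choose a smooth probability density $\omega_s$, symmetric about $\beta_s$ and supported in $(0,\alpha_s+\beta_s)$, with

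$$\kappa_s\|\delta_s\|^2\max\omega_s<1.\tag{10}$$

Put $\varphi_s(\tau)=\int(\tau-r)_+\,\omega_s(r)\,dr$. Then $\varphi_s''=\omega_s$, $0\le\varphi_s'\le1$ and $\varphi_s(\tau)\le\max\{\tau,0\}$. Moreover,

$$\varphi_s(0)=\varphi_s'(0)=0,\qquad\varphi_s(\alpha_s+\beta_s)=\alpha_s,\qquad\varphi_s'(\alpha_s+\beta_s)=1.$$

For $R\in\mathbb R^{\mathcal A_s}$, define

$$H_s(R)=V_s'+\pi_s'^\top(R-Q_s')+\varphi_s\big(\delta_s^\top(R-Q_s')\big).$$

*Verification.* The function $H_s$ is smooth and convex, and its gradient lies in $[\pi_s',\pi_s]$. Since $\mathbf 1^\top\delta_s=0$, it satisfies Assumption 2. Substitution, using (4) when $\delta_s=0$, shows that $(V,\pi)$ and $(V',\pi')$ are responses to $c$ and $c'$. Property (iii) follows from (10).

For $\delta_s\ne0$ and any $\tau,\tau'$,

$$\int_{\tau'}^{\tau}\big(\varphi_s'(r)-\varphi_s'(\tau')\big)\,dr\ \ge\ \frac{\big(\varphi_s'(\tau)-\varphi_s'(\tau')\big)^2}{2\max\omega_s},$$

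as is seen by inserting the factor $\omega_s(r)/\max\omega_s\in[0,1]$ in the integral. Together with (10), this proves (3).

The bound $\varphi_s(\tau)\le\max\{\tau,0\}$ and (9) give

$$H_s(0)\le V_s'+\max_{\sigma\in\mathcal B}(-\sigma_s^\top Q_s')\le-\lambda h_s+\|c'\|_\infty+\lambda(h_s-1)<0.$$

Thus $H$ is well posed.

Finally, fix any cost vector in $\mathbb R^L$. By the mean value theorem at each state, the Bellman images of two vectors $V^1,V^2$ differ by $P_\sigma(V^1-V^2)$ for some $\sigma\in\mathcal B$. By (9), the Bellman operator is a contraction in the norm $\max_s|V_s|/h_s$, so it has a unique fixed point. The associated policy lies in $\mathcal B$ and is proper. The implicit function theorem gives smooth dependence on the cost. ∎

### A.3 Proof of Lemma 9

(i) Let $y=\Pi^\top n$, so that $n=q+P^\top y$. Differentiation in the stated direction gives $\dot y=v+\Pi^\top\dot n$ and $\dot n=P^\top v+P_\pi^\top\dot n$. Solving for $\dot n$ yields $A\dot y=Wv$.

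(ii) Eliminating $g$ gives $U=-(\mathbb I-P_\pi)^{-1}\Pi A^\top\gamma$. Substitution gives $g=-W^\top\gamma$.

(iii) Differentiating (2) gives $\dot V=\Pi\dot Q$ and $\dot Q=-A^\top\dot c+P\dot V$. By (ii), $\dot Q=-W^\top\dot c$. Since $n_s\dot\pi_s=D_s\dot Q_s$, part (i) completes the proof. ∎

### A.4 Proof of Theorem 10

The implications (a)⇒(b) and (c)⇒(d) are immediate.

**(b)⇒(c).** Let $\pi$ be proper. The profile $H_s(Q)=\pi_s^\top Q-1$ is smooth and well posed, and it satisfies (3) vacuously. Its response policy is $\pi$ at every cost, so its set of PUMEs is $\mathcal C(X(\pi))$. By (b), this nonempty set is a single point. Hence the supply is invertible.

If a conflict exists, Lemma 7(iii) provides an interior one, $(\pi,\pi')$. Put $c=t(X(\pi))$ and $c'=t(X(\pi'))$. These vectors differ by Lemma 7(ii). Both are PUMEs for the profile of Lemma 8, contradicting (b).

**(c)⇒(a).** Let $c\ne c'$ be PUMEs with policies $\pi,\pi'$. Then $c=t(X(\pi))$ and $c'=t(X(\pi'))$, so $\pi\ne\pi'$. By Lemma 7(i), the two policies form a conflict.

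**(d)⇒(c) and (e)⇒(c).** We use the following global inversion theorem: a continuous, locally injective map $G:\mathbb R^L\to\mathbb R^L$ with $\|G(y)\|\to\infty$ as $\|y\|\to\infty$ is a homeomorphism. It combines invariance of domain with the norm-coerciveness theorem (Ortega & Rheinboldt, 1970, Section 5.3).

Suppose a conflict exists. As above, take an interior conflict, its costs $c\ne c'$, and the profile of Lemma 8. Let $\sigma(y)$ be the response policy to $y\in\mathbb R^L$, and define

$$G(y)=y-t\big(X(\sigma(y))\big).\tag{11}$$

The policy $\sigma(y)$ stays in the compact set $\mathcal B$ of interior policies. Hence $G$ is continuous and $G(y)-y$ is bounded. Also $G(c)=G(c')=0$. To reach a contradiction, it suffices to prove that $G$ is locally injective.

Assume (d). Given $y_0$, choose a neighborhood of it that $\sigma$ maps into a conflict-free neighborhood of $\sigma(y_0)$. If $G(y)=G(y')$ there, then

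$$y-y'=t(X(\sigma(y)))-t(X(\sigma(y'))).$$

By Lemma 7(i), $\sigma(y)$ and $\sigma(y')$ are compatible with this vector. They do not form a conflict, so they are equal. Hence $y=y'$.

Assume (e) instead. By Lemma 9(iii), $G$ is $C^1$ with

$$\nabla G=\mathbb I+JWDW^\top,\tag{12}$$

where all matrices are evaluated at the response to $y$. Suppose $\nabla G\,\gamma=0$ with $\gamma\ne0$, and put $v=-DW^\top\gamma\in\mathcal V$. Then $\gamma=JWv$, so $v\neq0$ and $v=-DMv$. By Lemma 8(iii),

$$v_s=-n_s\theta_s\,\delta_s\delta_s^\top(Mv)_s,\qquad\kappa_s\theta_s\|\delta_s\|^2<1.$$

At every state with $v_s\ne0$, it follows that

$$-v_s^\top(Mv)_s=\frac{\|v_s\|^2}{n_s\theta_s\|\delta_s\|^2}>\frac{\kappa_s\|v_s\|^2}{n_s}.$$

This contradicts (7). Thus $\nabla G$ is nonsingular everywhere, and $G$ is locally injective.

**(d)⇒(e).** Suppose (7) fails at $(\pi,v)$. Put $\delta_s=v_s/n_s(\pi)$ and $\pi^\pm=\pi\pm\varepsilon\delta/2$. These policies are distinct and interior for small $\varepsilon>0$. By Lemma 9(i),

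$$\gamma:=t(X(\pi^+))-t(X(\pi^-))=\varepsilon JWv+o(\varepsilon).$$

Take $U,g$ from Lemma 9(ii) at the midpoint $\pi$. Then $U=\Pi g$ and $g=-\varepsilon Mv+o(\varepsilon)$. Condition (4) holds wherever $v_s=0$. At the other states,

$$U_s-(\pi_s^-)^\top g_s=(\pi_s^+)^\top g_s-U_s=-\frac{\varepsilon^2}{2}\delta_s^\top(Mv)_s+o(\varepsilon^2).$$

The failure of (7) says that $-\delta_s^\top(Mv)_s>\kappa_s\|\delta_s\|^2$ at all those states. Hence (5) holds for all small $\varepsilon$. Every neighborhood of $\pi$ therefore contains a conflict, contrary to (d).

The last assertion of the theorem follows from the existence result quoted after Definition 4. ∎

### A.5 Proof of Corollary 11

Take $\kappa=0$. By Lemma 7(ii)–(iii), a monotone $t$ admits no conflict, so Theorem 10 applies.

Under (S1), let $c\in\mathcal C(x)$ and $c'\in\mathcal C(x')$. Adding the two defining inequalities gives

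$$\langle x-x',c-c'\rangle\ge\langle z(c)-z(c'),c-c'\rangle.$$

If $z$ is strictly monotone, the right side is positive for $c\ne c'$. Taking $x=x'$ proves invertibility, and the same inequality shows that $t$ is monotone. ∎

### A.6 Proof of Proposition 12

Let $Z=\{\xi:\mathbf 1^\top\xi_s=(P^\top\xi)_s\text{ for all }s\}$. By (6), for every policy $\pi$ the matrix $W(\pi)$ maps $\mathcal V$ bijectively onto $Z$, with inverse

$$v_s=\xi_s-(\mathbf 1^\top\xi_s)\pi_s.\tag{13}$$

Differences of feasible flows lie in $Z$, and Lemma 9(i) shows that every element of $Z$ is tangent to $\mathcal X$. Thus $t$ is monotone on $\mathcal X$ if and only if $\xi^\top J\xi\ge0$ on $Z$. With at most one choice state, this is exactly (7), which proves (i).

For (ii), choose a choice state $s$ from which no other choice state can be reached, and another choice state $s'$. Take distinct actions $a,b\in\mathcal A_s$ and distinct actions $a',b'\in\mathcal A_{s'}$. With $e_a$ denoting a coordinate vector and $\bar\pi$ a fixed policy, put

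$$\xi=W(\bar\pi)\big(e_a-e_b+\tfrac12(e_{a'}-e_{b'})\big).$$

Acyclicity gives $\xi_{a'}=1/2$ and $\xi_s=(e_a-e_b)_s+\frac m2\bar\pi_s$. Here $m\in[-1,1]$ is the difference between the probabilities of visiting $s$ after $a'$ and after $b'$. By (13), for every $\pi$ the preimage of $\xi$ has $a$-coordinate $1+\frac m2(\bar\pi_a-\pi_a)\ge\frac12$.

Let $\gamma=e_a-2\xi_ae_{a'}$, so that $\gamma^\top\xi=0$. Neither $s$ nor $s'$ can be visited after leaving $s$. Hence $(W(\pi)^\top\gamma)_s=(e_a)_s$ for every $\pi$. Define

$$J_0=\mathbb I-\frac{\xi\xi^\top}{\xi^\top\xi}+\frac{\gamma\xi^\top-\xi\gamma^\top}{\xi^\top\xi}.$$

Then $J_0\xi=\gamma$, and the symmetric part of $J_0$ is the orthogonal projection onto $\xi^\perp$.

Fix any policy and any nonzero $v\in\mathcal V$. If $Wv$ is not a multiple of $\xi$, the terms $v_r^\top(W^\top J_0Wv)_r$ have a positive sum over $r\in\mathcal S$. If $Wv=\alpha\xi$, then $\alpha\ne0$ and the term at $s$ is at least $\alpha^2/2$. In both cases the largest term is positive.

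The set of policies and the unit sphere of $\mathcal V$ are compact, so this property holds for all $J$ near $J_0$. For small $\varepsilon>0$, every matrix close enough to $J_0-\varepsilon\mathbb I$ therefore passes the test and has $\xi^\top J\xi<0$. ∎

### A.7 Proofs of Lemma 13 and Proposition 14

*Lemma 13.* Put $c=t(X(\pi))$, and let $h_s$ be the largest possible number of steps from $s$ to arrival. Choose $\lambda>\|c\|_\infty$, and set $V=-\lambda h$, $Q=-A^\top c+PV$ and

$$H_s(R)=V_s+\mu_s\log\sum_{a\in\mathcal A_s}\pi_a\,e^{(R_a-Q_a)/\mu_s}.$$

This is a logit profile with response $(V,\pi)$ to $c$. It is well posed because $H_s(0)\le\|c\|_\infty-\lambda<0$. Backward induction gives a unique response to every vector in $\mathbb R^L$, with an interior policy depending smoothly on that vector.

Define $G$ by (11). Its zeros are PUMEs, and $G(c)=0$. Since $\mathcal X$ is compact, $G$ differs from the identity by a bounded map, so its Brouwer degree on a large ball is $1$. By (12), $\det\nabla G(c)<0$. If $c$ were the only zero, the degree would be $-1$. ∎

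*Proposition 14.* (i) A matrix $N$ is $P_0$ if and only if each $u\ne0$ has an index $i$ with $u_i\ne0$ and $u_i(Nu)_i\ge0$ (Fiedler & Pták, 1966). Substitute $v=\sum_su_sb^s$ in (7).

(ii) Some $\widehat M(\pi)$ has a negative principal minor, on an index set $K$. For $\Lambda=\operatorname{diag}(\lambda_s)$,

$$\det(\mathbb I+\Lambda\widehat M)=\sum_{I}\det\widehat M_{II}\prod_{s\in I}\lambda_s.$$

This is negative if $\lambda_s$ takes a large common value on $K$ and sufficiently small positive values elsewhere. Choose $\mu_s=n_s\pi_{s,1}\pi_{s,2}/\lambda_s$ at each choice state. Then $D=\sum_s\lambda_sb^s(b^s)^\top$, so $\det(\mathbb I+JWDW^\top)=\det(\mathbb I+\Lambda\widehat M)<0$. Lemma 13 applies.

(iii) Given a rational square matrix $N$, take one pair of parallel links for each row, connect the pairs in series, and send one unit through them. Give the first link of pair $i$ the cost $t^0+\sum_jN_{ij}x_{j,1}$ and the second the cost $t^0$, where $t^0=\sum_{i,j}|N_{ij}|$. Then $\widehat M(\pi)=N$ for all $\pi$. Recognizing rational $P_0$-matrices is coNP-complete (Tseng, 2000). ∎

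### A.8 Proof of Theorem 15

**(i)** By backward induction, the response policy $\sigma(c)$ exists and is continuous in $c$. Brouwer's theorem, applied to $\pi\mapsto\sigma(t(X(\pi)))$, gives a PUME. For uniqueness, take two PUMEs and let $\Delta$ denote differences between them.

*Component flows.* Fix a binary series-parallel decomposition. For a component $N$, let $\mathcal A(N)$ be its links that leave its source, and put $y_N=\sum_{a\in\mathcal A(N)}x_a$.

If $N$ consists of $N_1$ followed by $N_2$, with middle node $m$, flow conservation gives

$$\Delta y_N=\Delta y_{N_1}=\Delta y_{N_2}=\Delta n_m,$$

because the fixed loads cancel. Each node other than $o,d$ is the middle node of such a component, and that component contains all links incident to the node. Also $\Delta n_o=\Delta n_d=0$. Therefore (8) implies

$$\Delta y_N\ge0\text{ for all components }N\ni a\quad\Longrightarrow\quad\Delta c_a\ge0.\tag{14}$$

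*Component values.* Set $V_d=0$. Let $N$ have source $s$ and sink $r$. If $H_s$ is logit, define

$$V_N=\mu_s\log\sum_{a\in\mathcal A(N)}w_ae^{Q_a/\mu_s}-V_r.$$

Otherwise $|\mathcal A_s|\le2$. In that case put $V_N=V_s-V_r$ if $\mathcal A(N)=\mathcal A_s$, and $V_N=Q_a-V_r$ if $\mathcal A(N)=\{a\}\ne\mathcal A_s$.

For a single link $a$, we have $\Delta V_N=-\Delta c_a$. For a series composition, $V_N=V_{N_1}+V_{N_2}$, since $\mathcal A(N)=\mathcal A(N_1)$ and $\mathcal A(N_2)=\mathcal A_m$. For a parallel composition,

$$V_N=F(V_{N_1},V_{N_2}),\qquad(y_{N_1},y_{N_2})=y_N\nabla F(V_{N_1},V_{N_2}).$$

Here $F(u_1,u_2)=\mu_s\log(e^{u_1/\mu_s}+e^{u_2/\mu_s})$ at a logit state, and $F=H_s$ otherwise. In both cases $F$ satisfies Assumption 2, so the share $p=\partial_1F$ is a nondecreasing function of $V_{N_1}-V_{N_2}$. Label the two branches so that $\Delta V_{N_1}\ge\Delta V_{N_2}$. Then

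$$\Delta p\ge0,\qquad\Delta V_N\le\Delta V_{N_1},\tag{15}$$

and $\Delta p=0$ if $\Delta V_{N_1}=\Delta V_{N_2}$.

*A comparison claim.* If $\Delta y\ge0$ on $N$ and on all components containing $N$, then $\Delta V_N\le0$.

We prove this by induction on the size of $N$. For a link it is (14). For a series composition it follows by adding the conclusions for the two parts. For a parallel composition, $\Delta p\ge0$ and $\Delta y_N\ge0$ imply $\Delta y_{N_1}\ge0$. Induction and (15) then give $\Delta V_N\le\Delta V_{N_1}\le0$. Exchanging the two equilibria gives the claim with the inequalities reversed.

*Conclusion.* For the whole network, $y_N=q_o$ and so $\Delta y_N=0$. Suppose $\Delta y=0$ on a component $N$ and on all components containing it. In a series composition, both parts inherit $\Delta y=0$.

In a parallel composition, (15) gives $\Delta y_{N_1}\ge0\ge\Delta y_{N_2}$. The claim yields $\Delta V_{N_1}\le0\le\Delta V_{N_2}$. By our labeling, the two value differences are equal. Hence $\Delta p=0$, and both branches have $\Delta y=0$.

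Descending to the links shows that the two equilibria have the same flows, and therefore the same costs.

**(ii)** A two-terminal acyclic network that is not series-parallel contains a subdivision of the Wheatstone network (Duffin, 1965; Valdes et al., 1982). That is, it has distinct nodes $i,s,s',j$ and five internally disjoint directed paths

$$i\to s,\qquad i\to s',\qquad s\to s',\qquad s\to j,\qquad s'\to j.$$

Add paths from $o$ to $i$ and from $j$ to $d$. By acyclicity, they meet the subdivision only at $i$ and $j$. The resulting subgraph has three routes: one visits $s$ but not $s'$, one visits both, and one visits $s'$ but not $s$. There is a policy $\bar\pi$ that gives each route probability $1/3$.

Let $a$ be the first link of the path $s\to j$, and $a'$ the last link of the path $i\to s'$. Define the junction cost

$$t_a=1+18n_s,\qquad t_{a'}=1+18n_{s'},\qquad t_b=1\quad(b\ne a,a').$$

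For logit choice with all scales equal to one, the probability of a route is proportional to a fixed weight times the exponential of minus its cost. The Jacobian of link flow is thus minus the covariance matrix of the route's link indicators. By Lemma 9(iii), the matrix $WDW^\top$ in Lemma 13 is this covariance matrix under $\pi$. Consequently,

$$\det(\mathbb I+JWDW^\top)=\det\big(\mathbb I_2+18\,\Sigma(\pi)\big),$$

where $\Sigma(\pi)$ contains the covariances of the indicators of visiting $s,s'$ with the indicators of using $a,a'$.

These covariances are continuous on the set of all policies, and

$$\Sigma(\bar\pi)=\frac19\begin{pmatrix}1&-2\\-2&1\end{pmatrix},\qquad\det\big(\mathbb I_2+18\,\Sigma(\bar\pi)\big)=-7.$$

The determinant is therefore negative at interior policies near $\bar\pi$, and Lemma 13 gives two PUMEs. ∎
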